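# How Much of the Future Does Causal sortLSH Attention See?

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal sortLSH, the sparse branch of causal ELSAA, lets each query attend only to earlier keys. It is nevertheless not causal, because the block assigned to a query depends on its rank among later queries. We ask how far this can lower the teacher-forced next-token loss. For arbitrary routing rules, we show that the largest possible reduction is exactly the logarithm of a fixed-point count, and that it adds over heads and layers. For causal sortLSH on $n$ tokens with block size at least $\log^2 n$, we determine this quantity up to absolute constants for every hash length. With long hashes it tends to exactly one bit per token per head, and a two-layer network predicts fair coin flips with vanishing loss per token. With short hashes, independent uniform codes already leak at the worst-case order. A simple change removes the leak and at most doubles the block computation.

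## 1 Introduction

A language model is usually scored by running it once on a whole sequence $x$ and computing

$$
L(x)=-\sum_{i=0}^{n-1}\log p_i(x_i).
$$

All logarithms are to base two. If $p_i$ depends only on $x_{<i}$, then $\sum_x2^{-L(x)}=1$, and the expected loss is at least the entropy of the source. This is what makes perplexity meaningful.

ELSAA (Heidari et al., 2026) fuses a low-rank branch with a sparse sortLSH branch. Its causal version follows the recursion of HyperAttention (Han et al., 2024). The sequence is halved, the future queries and the past keys are sorted by hash code, and the $t$-th block of $b$ queries attends to the $t$-th block of $b$ keys.

Every key used in this step precedes its query. However, consider a future half of $2b$ queries whose first $b$ have code 1. They are sent to the first key block if the remaining queries have code 1, and to the second if the remaining queries have code 0. Their outputs therefore depend on later tokens.

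Autoregressive pretraining is the next use proposed for causal ELSAA, so it is natural to ask: **how many bits of next-token loss can this dependence remove?**

Counting possible block assignments does not answer the question. That count permits order $\log^2(n/b)$ bits per token when the recursion is deep, but a model cannot use most of these bits. Each query must choose its code before it knows the tokens it is trying to predict.

Our contributions are as follows. First, we characterize the largest loss reduction exactly, for any collection of routing rules. Second, we determine its order for the full sortLSH recursion, where all levels share the same codes, and its limiting constant for long hashes. Third, we show that the leak can be realized by an ELSAA network, and that it is present even for random codes.

## 2 Related Work

**Sorted attention.** Reformer (Kitaev et al., 2020) sorts tokens by hash and cuts them into chunks. KDEformer (Zandieh et al., 2023), HyperAttention and ELSAA use Hamming-sorted LSH. We know of no earlier quantitative analysis of future dependence in the causal recursion. Kim et al. (2026) audit sequence models for such dependence.

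**Leakage in expert routing.** The closest results concern expert-choice routing (Zhou et al., 2022). Wang et al. (2024) estimate its leakage by counting assignments, and observe an abnormal drop in training loss. Sun et al. (2026, Appendix A) measure leakage by the advice needed to make routing causal. They bound the leakage of a cutoff rule by the precision of the cutoff. As we recall it, that appendix also uses interval halving to obtain linear leakage at unbounded precision. We use both the advice argument and interval halving, and claim neither as new. Yona et al. (2024) exploit tie-breaking in expert choice as a privacy side channel.

We go further by identifying the loss reduction itself and proving that it composes exactly. Our upper and lower bounds match at every precision, for many blocks and for nested sorts.

**Sequential prediction and fixed points.** Our sum over sequences is in the spirit of Shtarkov (1987) and its sequential form in Liu et al. (2024). Logarithms of fixed-point counts also define guessing numbers (Riis, 2007). The entropy identity in Appendix B is the chain rule for directed information (Massey, 1990).

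## 3 Methodology

Write $[H]=\{0,\dots,H-1\}$ and number the positions from $0$ to $n-1$. A **router** is a map $R$ from code sequences $y\in[H]^n$ to length-$n$ sequences of labels from a finite set. It is **causal** if $R(y)_i$ depends only on $y_{\le i}$.

### 3.1 The sortLSH router

Let $n_0$ be the length at which the recursion switches to exact attention, and let $H=2^\gamma$ be the number of hash codes.

**Assumption 3.1 (Parameters and ties).** The numbers $n,n_0,b,H$ are powers of two, with $H\ge2$ and $2b\le n_0\le n/2$. Sorting is stable, so equal codes are ordered by position.

The future halves of the recursion are the intervals

$$
[jm,(j+1)m),\qquad j\text{ odd},\qquad m\in\{n_0,2n_0,\dots,n/2\}.
$$

We call these **sorted intervals**, and call $m$ their **level**. Level $m$ has $n/(2m)$ intervals.

A token of rank $\rho\in[m]$ in a sorted interval receives the label $\lfloor\rho/b\rfloor$. The router $R_{\rm sort}$ gives each token its labels in all sorted intervals containing it.

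### 3.2 Routed models

A **routed model** uses routers $R^1,\dots,R^K$, with labels $\beta^k=R^k(y^k)$, subject to two rules:

- The code $y_i^k$ is a function of $x_{\le i}$ and of $\beta^{k'}_{\le i}$ for $k'<k$.
- The prediction $p_i$ is a function of $x_{<i}$ and of all labels at positions before $i$.

A causal ELSAA network is a routed model with one copy of $R_{\rm sort}$ per head per layer. Indeed, its low-rank branch, gates and key sorts use no later positions, so only the query labels can look ahead. If the hash maps are random, we condition on them.

### 3.3 A causal replacement

**Algorithm 1: Lookup routing for one sorted interval of length $m$**

1. Sort the keys of the past half by code, and cut them into $J=m/b$ blocks.
2. For each query $i$, count the keys $r_i$ whose code is smaller than $y_i$.
3. Assign query $i$ to block $\min\{\lfloor r_i/b\rfloor,J-1\}$.
4. Group queries by block, pad each group to a multiple of $b$, and compute exact attention.

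This is ordinary hash-table lookup. Its cost is given in Section 5.

## 4 A Fixed-Point View of Causal sortLSH

**Definition 4.1 (Fixed points and leak).** A **strategy** $f$ chooses each code from the earlier labels. A **fixed point** of $f$ is an input $y$ such that

$$
y_i=f_i\big(R(y)_{<i}\big)\qquad\text{for every }i.
$$

Let $F(R)$ be the largest number of fixed points of any strategy, and put $\operatorname{leak}(R)=\log F(R)$.

A set of fixed points of one strategy is called **self-predicting**. For a causal router, every strategy has exactly one fixed point.

**Theorem 4.2 (Exact loss reduction).** Fix routers $R^1,\dots,R^K$ and put $\ell=\sum_k\operatorname{leak}(R^k)$.

(a) Every routed model satisfies $\sum_x2^{-L(x)}\le2^\ell$. Hence some probability distribution $q$ satisfies $-\log q(x)\le L(x)+\ell$ for every $x$. Moreover, $\mathbb E L(X)\ge\operatorname{Ent}(X)-\ell$ for every source, where $\operatorname{Ent}$ is Shannon entropy.

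(b) For some alphabet size $V$, a routed model has $L(x)=n\log V-\ell$ for every $x\in[V]^n$.

Thus $\ell$ is the exact worst-case reduction, and it is attained on uniform noise.

We first evaluate two single sorts. The **median router** $M_{W,A}$ acts on $2W$ tokens with codes in $[A]$. It tells each token whether it is among the $W$ smallest.

**Proposition 4.3 (Single sorts).**

(a) For $W\ge1$ and $A\ge2$,

$$
\tfrac15\min\{W,\log(WA)\}\le\operatorname{leak}(M_{W,A})\le\min\{2W,\log(WA)\}.
$$

(b) The router that tells each of $m$ tokens its exact rank, with at least $2^m$ codes, has

$$
F=\frac1{m+1}\binom{2m}{m}.
$$

A complete sort therefore leaks fewer than two bits per token, although it has $m!$ outputs.

For the recursion, let $\Lambda$ be the number of levels $m\le bH$, and define

$$
\kappa=
\begin{cases}
\dfrac{H}{n_0}\log\dfrac{n_0}{H},&bH\le n_0,\\[2ex]
\min\left\{1,\ \dfrac{\Lambda}{b}\log\dfrac{b^2H}{n_0}\right\},&bH>n_0.
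\end{cases}
$$

**Theorem 4.4 (Leak of causal sortLSH).** Suppose Assumption 3.1 holds and $b\ge\log^2n$. There are absolute constants $c,C>0$ such that

$$
c\,n\kappa\le\operatorname{leak}(R_{\rm sort})\le C\,n\kappa.
$$

If also $H\ge n4^b$, then

$$
\left|\frac{\operatorname{leak}(R_{\rm sort})}{n}-1\right|
\le\frac{n_0}{n}+O\!\left(\frac{\log^2n}{b}\right).
$$

The lower bound uses specially designed codes. For short hashes, no design is needed.

**Theorem 4.5 (Random codes).** Suppose Assumption 3.1 holds, $n_0\ge16b$, and $b$ exceeds an absolute constant. Let the tokens be independent and uniform on $[H]$, and use each token as its own code. With $u=\min\{H,n_0/b\}$, some predictor has

$$
\mathbb EL\le n\log H-c\,n\,\frac{u}{n_0}\log\frac{n_0}{u}.
$$

When $bH=O(n_0)$, the reduction is $\Omega(n\kappa)$.

Finally, the labels can be read through attention itself. We allow positional embeddings and position-wise ReLU networks of unrestricted size before, between and after the attention layers.

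**Theorem 4.6 (Predicting coin flips).** Suppose Assumption 3.1 holds, $b\ge16$, and $d_h\ge\gamma\ge2b+\log n$, where $d_h$ is the head dimension. Let the hash be a fixed bijective function of the signs of $\gamma$ linearly independent linear forms. Then a two-layer causal ELSAA network with one head per layer has expected loss at most

$$
n_0+O\!\left(n\sqrt{\frac{\log b}{b}}\right)
$$

on $n$ independent fair bits.

Every causal predictor has expected loss at least $n$ on this source. Appendix A proves the first three results, and Appendix B proves the last two.

## 5 Complexity of Lookup Routing

In Algorithm 1, the block assigned to query $i$ depends only on that query and on earlier keys. The resulting attention layer is therefore causal. Each query still attends to $b$ keys in each sorted interval containing it.

If block $t$ receives $n_t$ queries, the number of $b\times b$ products is

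$$
\sum_{t=0}^{J-1}\lceil n_t/b\rceil<2J,
$$

compared with $J$ for sortLSH. Lookup and grouping take $O(m\log m)$ comparisons, as the original sort does.

## 6 Results and Discussion

**Hash length controls the leak.** Take $n_0=2b$ and $n\ge2bH$ in Theorem 4.4. The leak per token is then of order $\gamma(\gamma+\log b)/b$. A more selective hash thus has a quadratic cost in look-ahead. Once $b\gg\log^2n$, no hash length permits more than $1+o(1)$ bits per token per head.

**Ties carry information.** The precision bound of Sun et al. applies to routing determined by a cutoff alone. Exact balancing must also split ties. Proposition 4.3 shows that exact median selection leaks $\Theta(\log W)$ bits even with one-bit scores.

**Practical parameters.** For the text hyperparameters listed by Heidari et al., Appendix C places the worst-case leak of a 16-head model between $0.125$ and $0.86$ bits per token.

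**Scope.** These are capacity results. They do not show that gradient descent finds the leak, and Theorem 4.6 uses a much longer hash than is used in practice. They also do not affect classification from the last token, as in the causal ArXiv experiments of Heidari et al.

## 7 Future Work

**Random codes at all levels.** Theorem 4.5 uses only the lowest level. The order of the leak for random codes remains open when many levels satisfy $m\le bH$.

**Training.** With random codes, only the predictor must adapt. Comparing trained models under sortLSH and Algorithm 1 would test whether it does.

## 8 Conclusion

Restricting attention to earlier keys does not make sorted attention causal. The resulting loss reduction has an exact description that adds over heads and layers. For causal sortLSH we determined its order, showed that an ELSAA network can exploit it, and removed it at a constant-factor cost.

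## A Proofs of the Leak Bounds

We proceed in four steps. Backward induction relates loss to fixed points. Two encodings bound the number of fixed points. Explicit families give lower bounds for single sorts. A low-discrepancy arrangement then packs these families into many levels at once.

### A.1 Proof of Theorem 4.2

**Part (a).** Fix a router and a history $h=(y_0,\beta_0,\dots,y_{i-1},\beta_{i-1})$. Let $\Phi(h)$ be the maximum, over strategies $f$, of the number of inputs $y'$ such that:

- the codes and labels of $y'$ begin with $h$;
- $y'_j=f_j(R(y')_{<j})$ for all $j\ge i$.

Then $\Phi(\varnothing)=F(R)$, and a complete history has $\Phi=\mathbf1[\beta=R(y)]$. For every code $a$,

$$
\sum_\beta\Phi(h,a,\beta)\le\Phi(h). \tag{1}
$$

Indeed, a strategy may play $a$ and then use the best continuation for whichever label appears.

Now treat $x$ and the arrays $\beta^1,\dots,\beta^K$ as free variables, and compute codes and predictions from them using the model's formulas. For each $x$, exactly one choice of arrays satisfies $\beta^k=R^k(y^k)$ for all $k$. Therefore

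$$
\sum_x2^{-L(x)}=\sum_{x,\beta}\ \prod_i p_i(x_i)\prod_k\Phi^k(y^k,\beta^k).
$$

Order the variables as $x_0,\beta_0^1,\dots,\beta_0^K,x_1,\dots$, and sum from last to first.

When $\beta_i^k$ is summed, the only remaining factor depending on it is $\Phi^k$, and $y_i^k$ is fixed by earlier variables. Inequality (1) shortens that history by one step. When $x_i$ is summed, the only remaining factor depending on it is $p_i(x_i)$, which sums to one.

The result is at most $\prod_kF(R^k)=2^\ell$. Normalizing $2^{-L}$ gives $q$, and Gibbs' inequality gives the entropy bound.

**Part (b).** Choose a largest self-predicting set for each router. Let $P$ be uniform on their product, which has $2^\ell$ elements. Write $y_i=(y_i^1,\dots,y_i^K)$.

Every conditional probability $P(y_i\mid y_{<i})$ is a multiple of $1/V$, where $V=(2^\ell)!$. Given $y_{<i}$, partition $[V]$ into parts of sizes $VP(\cdot\mid y_{<i})$, and let $y_i$ name the part containing $x_i$.

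These codes depend only on $x_{\le i}$ and always lie in the chosen product. The earlier labels thus determine $y_i$. Predicting uniformly on its part gives

$$
L(x)=\sum_i\log\big(VP(y_i\mid y_{<i})\big)=n\log V-\ell.\qquad\square
$$

### A.2 Two upper bounds

Suppose that, on every input, $R$ agrees with one of $M$ causal routers. A strategy has one fixed point for each of these, so $F(R)\le M$.

**Lemma A.1 (One interval).** Consider a sort of $m=Jb$ tokens, and put $u=\min\{H,J\}$. Its labels always agree with one of at most

$$
\binom{H+J-2}{J-1}b^{u-1}
$$

causal routers.

*Proof.* For $1\le t<J$, call the last token of block $t-1$ the $t$-th **pivot**. Suppose it has code $a_t$ and is the $c_t$-th token with that code.

A token that is the $c$-th with code $a$ has label

$$
\#\{t:(a_t,c_t)<(a,c)\},
$$

where pairs are compared lexicographically. For fixed pivot data, this rule is causal.

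The binomial coefficient counts the nondecreasing sequences $(a_t)$. If $a_t=0$, then $c_t=tb$. If $a_t=a_{t-1}$, then $c_t=c_{t-1}+b$. In every other case $1\le c_t\le b$, and there are at most $u-1$ such cases. ∎

For a level $m$, define

$$
u_m=\min\{H,m/b\},\qquad \psi(m)=u_m\log\frac{mH}{u_m^2}.
$$

The binomial coefficient is at most $(2e\max\{H,J\}/u)^u$, and $mH/u^2=b\max\{H,J\}/u$. For $b\ge2$, the logarithm of the count in Lemma A.1 is therefore at most $4\psi(m)$. Multiplying the counts over all sorted intervals gives

$$
\operatorname{leak}(R_{\rm sort})\le2n\sum_m\frac{\psi(m)}m. \tag{2}
$$

**Lemma A.2 (One bit per token).** For every $H$,

$$
\operatorname{leak}(R_{\rm sort})\le n+O\!\left(\frac{n\log^2n}{b}\right).
$$

*Proof.* Counted with their intervals, there are $T\le n\log n/(2b)$ pivots.

Order all tokens by code and then position. The **cell** of a token is the number of distinct pivot tokens strictly preceding it in this order. Each cell is a consecutive run in the order. A pivot precedes a token exactly when it has a smaller cell number. Hence the cells of the pivots and the cell of token $i$ determine all labels of $i$.

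Fix a strategy, and encode each fixed point by:

1. the cell of each pivot;
2. the earliest position in each of the $T+1$ possible cells, or a mark that the cell is empty;
3. one bit per token, specified next.

Decode in time order. The earlier labels determine $y_i$, and thus the place of $i$ in the order among earlier tokens. If $i$ is the earliest token in its cell, item 2 identifies that cell. Otherwise, $i$ shares a cell with its immediate predecessor or successor among the earlier tokens. Item 3 says which.

The encoding is injective, so $F(R_{\rm sort})\le2^n(n+1)^{2T+1}$. ∎

### A.3 Proof of Proposition 4.3

**Part (a).** Lemma A.1 with $J=2$ gives $F\le WA$. Distinct fixed points of a strategy have distinct label sequences, so $F\le4^W$. For the lower bound we use two families.

*Counting.* Give the first $W$ tokens code 1. Give the next $z$ tokens code 0 and the rest code 1, where $0\le z\le W$. Exactly $W-z$ of the first $W$ tokens are in the lower half. Their labels determine $z$, so $F\ge W+1$.

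*Halving.* Let $t\le W$ and $4^t\le A$. For $e\in\{0,1\}^{2t}$ with $t$ ones, give the $j$-th token the code

$$
\sum_{l<j}e_l2^{2t-l}+2^{2t-j},\qquad 1\le j\le2t. \tag{3}
$$

For $j<j'$, the $j$-th code is smaller than the $j'$-th exactly when $e_j=1$. Thus every token with $e_j=1$ lies below every token with $e_j=0$.

Append $W-t$ codes equal to $0$ and $W-t$ equal to $A-1$. The first $2t$ labels now spell out $e$, and (3) uses only earlier entries of $e$. Hence

$$
F\ge\binom{2t}{t}\ge2^t. \tag{4}
$$

Take $t=\min\{W,\lfloor\frac12\log A\rfloor\}$. Either $\log F\ge W$, or

$$
\log(WA)\le\log W+2t+2\le5\log F.
$$

**Part (b).** Fix a strategy. For each fixed point, insert its tokens in time order into a binary search tree.

The shape of the tree determines the fixed point. Indeed, the earlier ranks determine $y_i$ and hence the node occupied by token $i$. The in-order index of that node in the final shape is its rank. Thus $F$ is at most the number of shapes, which is the stated Catalan number.

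Conversely, list the nodes of any shape in pre-order. Give the root code $2^{m-1}$. Give the left and right children of a depth-$j$ node with code $c$ the codes $c-2^{m-j-2}$ and $c+2^{m-j-2}$. Ranks are then in-order indices.

The ranks of a node and its ancestors determine the sizes of both its subtrees. The earlier ranks therefore determine the location, and hence the code, of the next node. These inputs form a self-predicting set with one element for each shape. ∎

### A.4 Proof of Theorem 4.4

**Upper bound.** For $m\le bH$, we have $\psi(m)/m=b^{-1}\log(b^2H/m)$. For $m\ge bH$, we have $\psi(m)/m=(H/m)\log(m/H)$. A sum of terms of the second kind over consecutive levels is at most four times its first term.

Equation (2) and Lemma A.2 now give $\operatorname{leak}(R_{\rm sort})=O(n\kappa)$.

**Gadgets.** A **gadget** is a set of $2W$ tokens in a sorted interval whose codes vary within $A$ consecutive values. We require it to occupy a fixed range of $2W$ consecutive ranks, with a block boundary at its middle. Its labels then determine the output of $M_{W,A}$.

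Suppose disjoint gadgets retain this property when their codes vary independently and all other codes are fixed. The product of their self-predicting sets is then self-predicting. Consequently, $\operatorname{leak}(R_{\rm sort})$ is at least the sum of their leaks.

**One level.** Put $m=n_0$ and $u=u_m$. Split each level-$m$ interval into $u/2$ gadgets of $2m/u$ consecutive tokens. Give successive gadgets successive ranges of $2H/u$ codes. Since $m/u$ is a multiple of $b$, their middles are block boundaries. Proposition 4.3 gives

$$
\operatorname{leak}(R_{\rm sort})\ge\frac n{20}\min\left\{1,\frac{\psi(n_0)}{n_0}\right\}.
$$

This proves the lower bound if $bH\le n_0$ or $\Lambda<16$.

**Many levels.** Suppose $\Lambda\ge16$, and use the lowest $\lfloor\Lambda/2\rfloor$ levels. Each satisfies

$$
m\le\frac{bH}{16},\qquad
\log\frac{b^2H}{m}\ge\frac12\log\frac{b^2H}{n_0}. \tag{5}
$$

Let $w$ be the largest power of two not exceeding $b/(16\Lambda)$. Since $\Lambda\le\log n\le\sqrt b$, we have $w\ge\max\{1,\sqrt b/32\}$.

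For $i=\sum_ki_k2^k$, define the van der Corput (1935) point

$$
\varphi(i)=\sum_ki_k2^{-k-1}.
$$

Every aligned interval of $m$ positions has exactly one such point in each $[j/m,(j+1)/m)$. Give token $i$ the default code $\lfloor H\varphi(i)\rfloor$.

For level $m$, put $\rho_m=\max\{w/m,1/H\}$. Its **windows** are the $m/(2b)$ sets

$$
[\tau-\rho_m,\tau+\rho_m),\qquad
\tau\in(0,1)\text{ an odd multiple of }b/m.
$$

Since $\rho_m\le b/(16m)$, windows at one level are disjoint and lie in $[0,1)$. Their endpoints are multiples of both $1/m$ and $1/H$. Over the chosen levels,

$$
\sum_m\frac{\rho_mm}{b}
\le\frac{\Lambda w}{b}+\sum_m\frac m{bH}
\le\frac3{16}. \tag{6}
$$

Discard every window that meets a window from a lower level. If windows at levels $m<m'$ meet, their centres differ by less than $2\rho_m$. This difference is an odd multiple of $b/m'$.

There are at most $2x$ odd integers of absolute value below $x$. One level-$m$ window therefore meets at most $4\rho_mm'/b$ level-$m'$ windows. All level-$m$ windows together remove at most a fraction $4\rho_mm/b$ of the level-$m'$ windows. By (6), at least a quarter survive at each level. The survivors are pairwise disjoint.

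For each level-$m$ sorted interval $I$ and surviving level-$m$ window $U$, take the tokens

$$
\{i\in I:\varphi(i)\in U\}.
$$

Let their codes vary over all values $a$ with $a/H\in U$. These token sets are pairwise disjoint, and no code leaves its window.

Consequently, exactly $(\tau-\rho_m)m$ tokens of $I$ lie below this set, regardless of the choices in other sets. Its middle follows exactly $\tau m$ tokens, a multiple of $b$. It is therefore a gadget with

$$
W=\rho_mm\ge w,\qquad A=2\rho_mH,\qquad
WA\ge\max\{2w,w^2H/m\}.
$$

Because $b/w\le2^{10}w$,

$$
\log\frac{b^2H}{m}\le\log(WA)+2\log\frac bw=O(\log(WA)).
$$

By (5) and Proposition 4.3, each gadget leaks

$$
\Omega\!\left(\min\left\{\frac b\Lambda,\log\frac{b^2H}{n_0}\right\}\right).
$$

Each chosen level contains at least $n/(16b)$ gadgets. Summing over the $\lfloor\Lambda/2\rfloor$ levels gives $\Omega(n\kappa)$.

**The limiting constant.** The sorted intervals $[2^a,2^{a+1})$, for $n_0\le2^a<n$, partition $[n_0,n)$. If $H\ge n4^b$, split them into gadgets of $2b$ consecutive tokens, using successive ranges of $4^b$ codes. By (4),

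$$
\operatorname{leak}(R_{\rm sort})
\ge\frac{n-n_0}{2b}\log\binom{2b}{b}
\ge(n-n_0)\left(1-\frac{\log(2b)}{2b}\right).
$$

Lemma A.2 supplies the matching upper bound. ∎

## B Random Codes and an Explicit Network

### B.1 Proof of Theorem 4.5

Use only the labels $\beta$ at level $m=n_0$, and predict each token by its conditional law given earlier tokens and labels. Since $\beta$ is a function of the codes $Y$, the chain rule gives

$$
n\log H-\mathbb EL=\sum_i\operatorname{Ent}(\beta_i\mid Y_{\le i},\beta_{<i}). \tag{7}
$$

The $n/(2m)$ intervals are independent. It suffices to show that each contributes $\Omega(u\log(m/u))$.

**Reduction to groups.** Divide the codes into $g=\max\{1,u/16\}$ groups of $A=H/g\ge2$ consecutive values. Each group receives $m/g\ge16b$ tokens in expectation. Call it **good** if it receives $W\ge m/(2g)$ tokens. By Chebyshev's inequality, this has probability at least $1/2$.

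Given all group memberships, choose in each good group an integer $k\in[0.6W,0.8W]$ such that its $k$ lowest tokens end at a block boundary. This is possible because $W\ge8b$. Call the last $t=\lfloor W^{1/5}\rfloor$ tokens of the group, in time order, **hidden**.

Let $G$ reveal all memberships and all non-hidden codes. Conditioning on $G$ can only decrease the terms of (7). Given $G$, different groups are independent. Within a group, every visible token comes before every hidden token in time.

The chain rule therefore bounds the interval's contribution below by the sum, over good groups, of the conditional entropies of their visible labels. Those labels determine $Z$, the number of hidden tokens among the group's $k$ lowest.

**Entropy in one group.** Shift the group's codes to $[A]$, and write the visible codes as $a_1\le\dots\le a_{W-t}$. A hidden token with code below $a_{k-t}$ is among the $k$ lowest. One with code at least $a_k$ is not. Put

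$$
\theta=\frac{a_{k-t}}A,\qquad \eta=\frac{a_k-a_{k-t}}A.
$$

Given $G$, the variable $Z$ agrees with a $\operatorname{Bin}(t,\theta)$ variable except with probability at most $t\eta$.

The integer $A\eta$ counts the values $c\in\{1,\dots,A-1\}$ for which the number of visible codes below $c$ lies in $[k-t,k-1]$. That number is binomial. Bounding its point masses gives

$$
\mathbb E\eta
\le\frac tA\sum_{c=1}^{A-1}\frac{O(1)}{\sqrt{W(c/A)(1-c/A)}}
=O(t/\sqrt W).
$$

Thus $\mathbb E[t\eta]=O(W^{-1/10})$.

Represent the visible codes as $\lfloor AU\rfloor$, with independent uniform $U\in[0,1)$. The $(k-t)$-th smallest $U$ lies in $[0.55,0.85]$ with probability $1-o(1)$. Then $\theta\in[1/4,0.85]$, uniformly in $A\ge2$, and the binomial entropy is at least $\frac12\log t-O(1)$.

By Fano's inequality, replacing the binomial variable by $Z$ loses at most $1+t\eta\log(t+1)$. Averaging over the visible codes, the entropy of $Z$ is at least $(1/10-o(1))\log W$.

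Finally, $W\ge m/u$, and the expected number of good groups is at least $u/32$. This proves the bound. The comparison with $\kappa$ follows from its definition. ∎

### B.2 Proof of Theorem 4.6

**The predictor.** Split $[n_0,n)$ into aligned chunks of $2b$ tokens. Write a chunk's bits as $z_1,\dots,z_{2b}$, and put

$$
\Delta=\lceil\sqrt{b\log b}\rceil,\qquad t=2b-2\Delta,\qquad e_j=z_{j+1}.
$$

For $j\le t$, give token $j$ the local code

$$
\sum_{l<j}e_l2^{2b-l}+2^{2b-j}.
$$

This uses only $z_1,\dots,z_j$.

The remaining $2\Delta$ tokens can compute $s=\sum_{j\le t}e_j$. If $0\le b-s\le2\Delta$, give $b-s$ of them local code $0$ and the rest local code $4^b-1$. Otherwise give them all local code $0$. Add $g4^b$ to every code in the chunk with global index $g$.

By Hoeffding's inequality, the condition on $s$ fails with probability at most $2\exp(-2\Delta^2/t)\le2/b$. When it holds, the comparison following (3) shows that token $j\le t$ is in the lower half of its chunk exactly when $z_{j+1}=1$.

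In the enclosing interval $[2^a,2^{a+1})$, each chunk occupies two consecutive blocks. Its lower half has the even label. Thus the parity of this label predicts the next bit.

Use confidence $1-1/b$ for these $t$ predictions, and probability $1/2$ elsewhere. The expected loss per chunk is at most $2\Delta+O(\log b)$. Adding $n_0$ bits for the initial tokens gives the claimed total.

**The network.** There are finitely many inputs, and ReLU networks interpolate any function on a finite set. It therefore suffices to show that the attention outputs determine the required information. Keep positions and both attention outputs in separate coordinates of the residual stream.

In the first layer, put $g_i=\lfloor i/(2b)\rfloor$. Use logits

$$
D(2g_ig_j-g_j^2)=Dg_i^2-D(g_i-g_j)^2,
$$

which are dot products in two dimensions. Let the value at $j$ be $2x_j-1$ times the basis vector indexed by $j\bmod2b$.

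Each chunk lies within an exact base case of the recursion. For large $D$, attention concentrates on the current chunk's prefix, whatever other blocks are selected. The signs of the corresponding output coordinates reveal that prefix.

The next ReLU network produces a query with the required code. Every code is attainable because the hashing forms are linearly independent.

In the second layer, set all keys to zero, so that stable sorting leaves them in position order. Let the value at $j$ be $(-1)^{\lfloor j/b\rfloor}$ times the basis vector indexed by $\lfloor\log\max\{j,1\}\rfloor$.

A query in $[2^a,2^{a+1})$, with $2^a\ge n_0$, attends to exactly one block in $[0,2^a)$. That block is specified by its label in $[2^a,2^{a+1})$. All its other keys lie in $[2^a,2^{a+1})$. The sum of the output coordinates with index below $a$ therefore has a sign that reveals the label's parity.

ELSAA's fusion multiplies each sparse output by a positive number and adds a gated low-rank output. Since there are finitely many inputs, a sufficiently small low-rank gate preserves all the signs used above. The final ReLU network implements the predictor. ∎

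## C Numerical Example

Take $n=65{,}536$ and the listed ELSAA text settings $b=256$ and $\gamma=5$. Use the listed minimum length $4096$ as $n_0$. Lemma A.1 gives:

| Level $m$ | Intervals | Upper bound per interval (bits) |
|---:|---:|---:|
| 4,096 | 8 | 159 |
| 8,192 | 4 | 307 |
| 16,384 | 2 | 331 |
| 32,768 | 1 | 358 |

The total is $3520$ bits per head, or less than $0.054$ bits per token. Counting all balanced label assignments instead gives about $11$ bits per token.

The one-level construction contains $64$ gadgets with $W=256$. The counting family gives each more than $8$ bits, so the leak is at least $512$ bits per head.

By Theorem 4.2, the worst-case reduction for a routed model with four layers of four heads lies between $0.125$ and $0.86$ bits per token. This corresponds to understating perplexity by a factor between $1.09$ and $1.82$.
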